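\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cl}{\mathsf{cl}}

\begin{document}

\title{A Linear Programming Characterization of\\ Super-Stable Roommates with Choice Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extending a theorem of Teo and Sethuraman, Kamiyama gave a linear system whose feasibility decides the existence of a super-stable matching in the one-to-one roommates problem with ties on a complete graph. We prove such a theorem for arbitrary graphs in which every agent has an arbitrary non-empty set of substitutable and size-monotone choice functions. Here a matching is super-stable if it is stable for every selection of one function per agent. The model includes capacities and matroid constraints, combined with ties or partial orders. Our system has three variables per edge and consists of local constraints and odd closed walk inequalities. We show that it defines the Chv\'atal closure of the local constraints, and that on every face of the local polytope its solutions and its integral solutions have the same affine hull. Given an oracle for the edges chosen by all, and by some, of an agent's functions, we solve the separation problem and find a super-stable matching, if there is one, in polynomial time. For one-to-one matchings with partial orders the auxiliary variables can be eliminated, and in Kamiyama's setting this yields exactly his polytope.
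\end{abstract}

\section{Introduction}

In the stable roommates problem, the agents are the vertices of a graph that need not be bipartite, and a stable matching may fail to exist~\cite{GS}. Irving~\cite{Irving} showed how to decide existence combinatorially in polynomial time. Teo and Sethuraman~\cite{TS} found a polyhedral criterion. For strict preferences on a complete graph, they added odd cycle inequalities to the degree and stability constraints, and proved that the resulting system is feasible exactly when the instance is solvable. Kamiyama~\cite{K} carried this criterion over to super-stability under preferences with ties, again for one-to-one matchings in a complete graph. (Combinatorial algorithms for super-stability are given in \cite{IM,FIM}. A different use of linear programming appears in \cite{AB} and, for strong stability, in \cite{Kstrong}.)

The combinatorial theory reaches well beyond one-to-one matchings. In the absence of ties, Irving and Scott~\cite{IS} allowed capacities, Fleiner~\cite{F10} allowed substitutable and size-monotone choice functions, and Karzanov~\cite{Kar26} recently studied integer-valued choice functions. In bipartite graphs, super-stability has been studied under matroid constraints~\cite{Kmatroid}, and linear descriptions are known for super-stable matchings~\cite{HG}, for stable $b$-matchings~\cite{Fb}, and for choice functions~\cite{F03,FZ}. For non-bipartite graphs, however, we know of no criterion of the Teo--Sethuraman type outside the one-to-one case.

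This paper gives such a criterion for a model that contains both ties and choice functions. Each vertex of an arbitrary graph has a non-empty set of substitutable and size-monotone choice functions, and we ask for a matching that is stable whichever function each vertex uses. A list with ties is represented by the set of its tie-breakings. For linear orders, this view of super-stability underlies the certainly stable matchings of Aziz et al.~\cite{Aziz}. We define a polytope $\bQ$ by constraints that each concern one edge or one vertex, and a polytope $\bP\subseteq\bQ$ by adding inequalities for odd closed walks. Our results are as follows.
\begin{itemize}
\item A super-stable matching exists exactly when $\bP\neq\emptyset$. Moreover, $\bP$ is the Chv\'atal closure of $\bQ$, and on each face of $\bQ$ it has the same affine hull as the integral points of that face (Theorem~\ref{thm:main}).
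\item Suppose that an oracle reports which edges of a given set are chosen by all, and which by some, of the functions of a vertex. Then the separation problem for $\bP$ and the search for a super-stable matching take polynomial time (Theorem~\ref{thm:alg}). This applies to matroid constraints with partial orders.
\item For one-to-one matchings with partial orders, the projection of $\bP$ onto the edge variables has an explicit description (Theorem~\ref{thm:one}). In the setting of \cite{K}, it is the polytope of \cite{K}. So we recover the main theorem of that paper, together with the stronger conclusions above.
\end{itemize}
Two assumptions are essential for polynomial-time solvability, unless $\mathrm{P}=\mathrm{NP}$. Existence is NP-complete for substitutable choice functions without size monotonicity~\cite{F10}. It is also NP-complete if the vertices do not select their preferences independently, even when there are only two preference profiles~\cite{MO}.

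The proofs in \cite{TS,K} sort the edges at each vertex and look at the median edge. A choice function provides no such order. We use instead the fixed-point approach of Feder~\cite{Feder} and Fleiner~\cite{F03}, from which we take the lattice of fixed points and the connection with 2-satisfiability. Our local constraints are a one-sided form of the idea of Feder, Megiddo and Plotkin~\cite{FMP} of expressing nonexpansiveness by linear inequalities. We also use level sets as in \cite{TS}, a two-sided doubling of the instance as in \cite{Kar26}, and counterparts of the rotations of \cite{FZ,Kar24}. The main new step is Lemma~\ref{lem:metric}. It shows that every implication between the undetermined variables of $\bQ$ is realized, in both directions and without loss of slack, by a walk of single exchanges. This links the global structure of $\bQ$ with inequalities that can be written down from the choice functions alone.

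\section{Preliminaries}\label{sec:pre}

We write $[k]=\{1,\dots,k\}$, and $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$. The characteristic vector of $X$ is $\chi_X$, and $u(X)=\sum_{e\in X}u(e)$ for a vector $u$.

Throughout, $G=(V,E)$ is a finite graph without loops or isolated vertices. Parallel edges are allowed, and $e=vw$ means that $v$ and $w$ are the ends of $e$. Let $E(v)$ be the set of edges at $v$, and let $H=\{(v,e)\mid v\in V,\ e\in E(v)\}$ be the set of \emph{half-edges}. For $\mu\subseteq E$, put $\mu(v)=\mu\cap E(v)$.

\begin{definition}
A \emph{choice function at $v$} assigns to each $X\subseteq E(v)$ a subset $C(X)\subseteq X$. Put $R_C(X)=X\setminus C(X)$. We call $C$ \emph{admissible} if, whenever $X\subseteq X'\subseteq E(v)$,
\[
R_C(X)\subseteq R_C(X')\quad\text{(substitutability)},\qquad
|C(X)|\le |C(X')|\quad\text{(size monotonicity)}.
\]
\end{definition}

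An admissible choice function has the following two properties.
\begin{description}
\item[(A1)] If $C(X')\subseteq X\subseteq X'$, then $C(X)=C(X')$.
\item[(A2)] For $f\notin X$, the set $R_C(X+f)$ arises from $R_C(X)$ by adding at most one edge.
\end{description}
In both cases substitutability gives an inclusion, and size monotonicity bounds the difference of the sizes.

Each vertex $v$ is given a non-empty set $\cC_v$ of admissible choice functions at $v$. A \emph{profile} is a tuple $\gamma=(C_v)_{v\in V}$ with $C_v\in\cC_v$ for all $v$.

\begin{definition}
A set $\mu\subseteq E$ is a \emph{stable matching for} $\gamma=(C_v)_{v\in V}$ if $C_v(\mu(v))=\mu(v)$ for all $v\in V$, and every $e\in E\setminus\mu$ has an end $v$ with $e\notin C_v(\mu(v)+e)$. It is a \emph{super-stable matching} if it is a stable matching for every profile.
\end{definition}

\begin{example}\label{ex:matroid}
Suppose that $v$ has a matroid and a strict partial order $\succ_v$ on $E(v)$. For each linear extension of $\succ_v$, let $C(X)$ consist of the edges $e\in X$ that are not spanned by the edges of $X$ preceding $e$. This function is substitutable, and $|C(X)|$ is the rank of $X$, so it is admissible. Let $\cC_v$ be the set of these functions. Then $\mu$ is super-stable exactly when each $\mu(v)$ is independent and each $e\notin\mu$ has an end $v$ at which $e$ is spanned by $\{f\in\mu(v)\mid f\succ_v e\}$. Uniform matroids give capacities, and uniform matroids of rank one give the usual notion of super-stability.
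\end{example}

Our variables are $x\in\mathbb{R}^E$ and $y\in\mathbb{R}^H$. The intended meaning of $x(e)=1$ is that $e$ is in the matching, and that of $y(v,e)=1$ is that $e$ is turned down by $v$. Write $y_v(X)=\sum_{e\in X}y(v,e)$. Let $\bQ$ be the set of non-negative pairs $(x,y)$ such that
\begin{equation}\label{eq:edge}
x(e)+y(v,e)+y(w,e)=1\qquad(e=vw\in E)
\end{equation}
and, for all $v\in V$, $C\in\cC_v$ and $X\subseteq E(v)$,
\begin{align}
\sigma_v(C,X)&:=|C(X)|-x(X)-y_v(C(X))\ \ge 0,\label{eq:sigma}\\
\tau_v(C,X)&:=x(E(v)\setminus X)-y_v(C(X))\ \ge 0.\label{eq:tau}
\end{align}
Since \eqref{eq:edge} determines $x$, we often identify $(x,y)$ with $y$.

A \emph{closed walk} is a sequence $(v_0,e_1,v_1,\dots,e_k,v_k)$ with $k\ge1$, $v_0=v_k$ and $e_i=v_{i-1}v_i$. Its indices are read modulo $k$. It is \emph{odd} if $k$ is odd. It is \emph{reduced} if the half-edges $(v_i,e_i)$, $i\in[k]$, are distinct, that is, if no edge is traversed twice in the same direction.

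\begin{definition}
A \emph{step} is a tuple $(v,e,f,C,X)$ with $C\in\cC_v$, $X\subseteq E(v)$, $f\in E(v)\setminus X$ and
\[
R_C(X+f)\setminus R_C(X)=\{e\}.
\]
Thus offering $f$ causes $e$ to be rejected; the case $e=f$ is allowed. A \emph{dangerous walk} is a closed walk together with a step $(v_i,e_i,e_{i+1},C_i,X_i)$ for each $i\in[k]$.
\end{definition}

The name is taken from \cite{K}. A dangerous walk may use different choice functions on different visits to a vertex. Let $\bP$ be the set of points of $\bQ$ that satisfy
\begin{equation}\label{eq:odd}
\sum_{i\in[k]}\bigl(\sigma_{v_i}(C_i,X_i)+y(v_i,e_i)\bigr)\ \ge\ \frac{k+1}{2}
\end{equation}
for every odd reduced dangerous walk.

If $a$ is an integral vector and $a\cdot z\le b$ holds for all points $z$ of a polytope, then $a\cdot z\le\lfloor b\rfloor$ is a \emph{Chv\'atal cut}. The points that satisfy all such cuts form the \emph{Chv\'atal closure}. We denote the Chv\'atal closure of $\bQ$ by $\bQ'$. Our main result is the following.

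\begin{theorem}\label{thm:main}
Let every vertex $v$ of $G$ have a non-empty set $\cC_v$ of admissible choice functions.
\begin{description}
\item[(i)] A super-stable matching exists if and only if $\bP\neq\emptyset$. The $x$-parts of the integral points of $\bP$ are exactly the characteristic vectors of the super-stable matchings.
\item[(ii)] For every face $\Phi$ of $\bQ$, including $\bQ$ itself, $\Phi\cap\bP$ has the same affine hull as the set of integral points of $\Phi$.
\item[(iii)] $\bP=\bQ'$.
\end{description}
\end{theorem}

By (ii), the criterion in (i) remains correct if some edges are forced or forbidden, because the equations $x(e)=1$ and $x(e)=0$ define faces. It also follows that an edge $e$ lies in some super-stable matching exactly when $x(e)>0$ at some point of $\bP$. We do not claim that $\bP$ is integral; finding a stable roommates matching of minimum weight is already NP-hard~\cite{Feder}.

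\section{Proof of Theorem~\ref{thm:main}}

Given $y\in\bQ$, define the \emph{length} of a step $(v,e,f,C,X)$ as $\sigma_v(C,X)+\sigma_v(C,X+f)$. This number is non-negative. For a dangerous walk $W$, let $\len(W)$ be the total length of its steps.

\begin{lemma}\label{lem:cut}
We have $\bQ'\subseteq\bP$. If $y\in\bP$, then $\len(W)\ge1$ for every odd dangerous walk $W$.
\end{lemma}
\begin{proof}
Let $(v,e,f,C,X)$ be a step with $f=vw$. Then $\chi_{C(X+f)}=\chi_{C(X)}+\chi_{\{f\}}-\chi_{\{e\}}$, so \eqref{eq:edge} gives
\begin{equation}\label{eq:diff}
\sigma_v(C,X+f)-\sigma_v(C,X)=y(v,e)-x(f)-y(v,f)=y(v,e)+y(w,f)-1.
\end{equation}
Let $\Lambda$ be the left-hand side of \eqref{eq:odd} for a dangerous walk $W$. Summing \eqref{eq:diff} along $W$ gives $\len(W)=2\Lambda-k$. Hence $\Lambda\ge k/2$ on $\bQ$. As $\Lambda$ has integral coefficients and an integral constant term, \eqref{eq:odd} is a Chv\'atal cut for odd $k$. It is equivalent to $\len(W)\ge1$.

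If an odd dangerous walk repeats a half-edge $(v_i,e_i)$, then its steps split there into two dangerous walks. One of them is odd, and its length is at most that of the original walk. The second assertion follows by induction on $k$.
\end{proof}

For $Y\subseteq H$ and a profile $\gamma=(C_v)_{v\in V}$, define
\[
A_v(Y)=\{e=vw\in E(v)\mid (w,e)\notin Y\},\qquad
\varphi_\gamma(Y)=\{(v,e)\mid e\in R_{C_v}(A_v(Y))\}.
\]
If $Y$ records the rejections, then $A_v(Y)$ is the set of edges available to $v$. Call a pair $(Y,Z)$ of subsets of $H$ \emph{consistent} if $\varphi_\gamma(Y)=Z$ and $\varphi_\gamma(Z)=Y$ for every profile $\gamma$.

\begin{lemma}\label{lem:valid}
If $(Y,Z)$ is consistent, then $(\chi_Y+\chi_Z)/2\in\bQ$.
\end{lemma}
\begin{proof}
Fix $v$ and $C\in\cC_v$. Suppose first that, on $E(v)$, we have $x=\chi_{C(A)}$ and $y(v,\cdot)=\chi_{R_C(A)}$ for some $A\subseteq E(v)$. For any $X\subseteq E(v)$, the sets $C(A)\cap X$ and $R_C(A)\cap C(X)$ are disjoint. By substitutability, both lie in $C(A\cap X)$. Thus
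\[
x(X)+y_v(C(X))\le|C(A\cap X)|\le\min\{|C(X)|,|C(A)|\}.
\]
Since $|C(A)|=x(E(v))$, both \eqref{eq:sigma} and \eqref{eq:tau} hold for $v$ and $C$.

Now let $y=(\chi_Y+\chi_Z)/2$. For $e=vw$, consistency gives
\[
\chi_{R_C(A_v(Y))}(e)=\chi_Z(v,e),\qquad
\chi_{C(A_v(Y))}(e)=1-\chi_Y(w,e)-\chi_Z(v,e),
\]
and the same holds with $Y$ and $Z$ exchanged. So, on $E(v)$, the pair $(x,y(v,\cdot))$ is the average of the two pairs obtained above from $A=A_v(Y)$ and $A=A_v(Z)$. It is therefore non-negative and satisfies \eqref{eq:sigma} and \eqref{eq:tau}.
\end{proof}

\begin{lemma}\label{lem:super}
A set $\mu\subseteq E$ is a super-stable matching if and only if, for some consistent pair $(Y,Y)$, it is the set of edges with no half-edge in $Y$.
\end{lemma}
\begin{proof}
Let $\mu$ be super-stable. Each $e\notin\mu$ has an end $v$ such that $e\notin C(\mu(v)+e)$ for all $C\in\cC_v$. Otherwise we could pick a function accepting $e$ at each end and extend the two to a profile for which $\mu$ is not stable. Form $Y$ by taking one such half-edge $(v,e)$ for each $e\notin\mu$. Then $A_v(Y)=\mu(v)\cup\{e\mid(v,e)\in Y\}$. For $C\in\cC_v$, substitutability gives $C(A_v(Y))\subseteq\mu(v)$, and (A1) gives $C(A_v(Y))=C(\mu(v))=\mu(v)$. Hence $(Y,Y)$ is consistent.

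Conversely, let $(Y,Y)$ be consistent, and let $\mu$ be the set of edges with no half-edge in $Y$. For $C\in\cC_v$ we have $R_C(A_v(Y))=\{e\mid(v,e)\in Y\}$, and hence $C(A_v(Y))=\mu(v)$. By (A1), $C(\mu(v))=\mu(v)$, and $C(\mu(v)+e)=\mu(v)$ whenever $(v,e)\in Y$. So $\mu$ is super-stable.
\end{proof}

These three lemmas show that every super-stable matching gives an integral point of $\bP$. For the converse, we first determine the structure of $\bQ$.

Let $L=H\times\{+,-\}$ be the set of \emph{literals}, and put $\neg(h,\pm)=(h,\mp)$. To a vector $y\in\mathbb{R}^H$ we associate $p\in\mathbb{R}^L$ by
\[
p(h,+)=y(h),\qquad p(h,-)=1-y(h).
\]
Every $S\subseteq L$ can be written uniquely as
\[
S=\langle Y,Z\rangle:=(Y\times\{+\})\cup((H\setminus Z)\times\{-\}).
\]
Put $S^*=\{\ell\mid\neg\ell\notin S\}=\langle Z,Y\rangle$ and
\[
F_\gamma(\langle Y,Z\rangle)=\langle\varphi_\gamma(Z),\varphi_\gamma(Y)\rangle.
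\]
Adding one literal to $S$ changes exactly one of the sets $A_v(Y),A_v(Z)$ $(v\in V)$, and changes it by one edge. So (A2) shows that, for $S\subseteq S'$,
\begin{equation}\label{eq:mono}
F_\gamma(S)\subseteq F_\gamma(S'),\qquad |F_\gamma(S')|-|F_\gamma(S)|\le|S'|-|S|.
\end{equation}
Let $\cL_\gamma$ be the family of fixed points of $F_\gamma$, and let $\cL=\bigcap_\gamma\cL_\gamma$. Thus $\langle Y,Z\rangle\in\cL$ exactly when $(Y,Z)$ is consistent. Iterating $F_\gamma$ from $\emptyset$ and from $L$ produces its least fixed point $B_\gamma$ and its greatest fixed point $T_\gamma$, respectively. The next lemma is essentially the sublattice theorem of \cite{F03}.

\begin{lemma}\label{lem:lattice}
If $B_\gamma\subseteq S\subseteq T_\gamma$, then $|F_\gamma(S)|=|S|$. In particular, such an $S$ is fixed as soon as it contains, or is contained in, $F_\gamma(S)$. The families $\cL_\gamma$ and $\cL$ are closed under union, intersection and $S\mapsto S^*$.
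\end{lemma}
\begin{proof}
Applying \eqref{eq:mono} to $B_\gamma\subseteq S$ and to $S\subseteq T_\gamma$ gives $|F_\gamma(S)|\le|S|$ and $|F_\gamma(S)|\ge|S|$. For $S,S'\in\cL_\gamma$, monotonicity gives $F_\gamma(S\cup S')\supseteq S\cup S'$ and $F_\gamma(S\cap S')\subseteq S\cap S'$, so both sets are fixed. Finally, $F_\gamma(S^*)=F_\gamma(S)^*$.
\end{proof}

For $y\in\bQ$ and a profile $\gamma=(C_v)_{v\in V}$, put
\[
\alpha_\gamma(Y)=\sum_{v\in V}\sigma_v(C_v,A_v(Y)),\qquad
\beta_\gamma(Y)=\sum_{v\in V}\tau_v(C_v,A_v(Y)).
\]
All the summands are non-negative.

\begin{lemma}\label{lem:level}
Let $y\in\bQ$.
\begin{description}
\item[(a)] If $S=\langle Y,Z\rangle$ and $B_\gamma\subseteq S\subseteq T_\gamma$, then both $\alpha_\gamma(Y)$ and $\alpha_\gamma(Z)$ are at most $p(F_\gamma(S))-p(S)$.
\item[(b)] For $0\le t<1$, the level set $S_t=\{\ell\in L\mid p(\ell)>t\}$ belongs to $\cL$.
\end{description}
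\end{lemma}
\begin{proof}
Write $\bar y=1-y$ and $\bar p=1-p$. Eliminating $x$ by \eqref{eq:edge}, we obtain
\begin{align*}
\sigma_v(C,X)&=\sum_{e=vw\in X}y(w,e)-\sum_{e\in R_C(X)}\bar y(v,e),\\
\tau_v(C,X)&=\sum_{e=vw\in E(v)\setminus X}\bar y(w,e)-\sum_{e\in E(v)\setminus R_C(X)}y(v,e).
\end{align*}
Summing over $v$ gives
\[
\alpha_\gamma(Y)=y(H\setminus Y)-\bar y(\varphi_\gamma(Y)),\qquad
\beta_\gamma(Y)=\bar y(Y)-y(H\setminus\varphi_\gamma(Y)).
\]
For any $S=\langle Y,Z\rangle$, we have $\bar p(S)=\bar y(Y)+y(H\setminus Z)$ and $p(L\setminus S)=y(H\setminus Y)+\bar y(Z)$. Therefore
\begin{align}
\bar p(S)-\bar p(F_\gamma(S))&=\beta_\gamma(Y)+\alpha_\gamma(Z)\ge0,\label{eq:up}\\
p(L\setminus S)-p(L\setminus F_\gamma(S))&=\alpha_\gamma(Y)+\beta_\gamma(Z)\ge0.\label{eq:down}
\end{align}
If $B_\gamma\subseteq S\subseteq T_\gamma$, then $|F_\gamma(S)|=|S|$, so both left-hand sides equal $p(F_\gamma(S))-p(S)$. This proves (a).

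Note that $0\le p\le1$. Iterating \eqref{eq:up} from $\emptyset$ shows that $p=1$ on $B_\gamma$, and iterating \eqref{eq:down} from $L$ shows that $p=0$ outside $T_\gamma$. Hence $B_\gamma\subseteq S_t\subseteq T_\gamma$. So $F_\gamma(S_t)$ has the same size as $S_t$, and $p(F_\gamma(S_t))\ge p(S_t)$. But $S_t$ is the unique set of its size on which the sum of $p$ is maximum. Thus $F_\gamma(S_t)=S_t$ for every $\gamma$.
\end{proof}

By Lemmas~\ref{lem:valid} and \ref{lem:level}, $\bQ$ is non-empty exactly when $\cL$ is. If both are empty, then Theorem~\ref{thm:main} follows from Lemma~\ref{lem:super}. For the rest of this section, assume that they are non-empty.

Let $B$ and $T$ be the least and greatest members of $\cL$, and put $N=T\setminus B$. For $\ell,\ell'\in N$, write $\ell\Rightarrow\ell'$ if every member of $\cL$ that contains $\ell$ also contains $\ell'$. Since $\cL$ is closed under union and intersection, its members are exactly the sets $B\cup U$ with $U\subseteq N$ closed under $\Rightarrow$. Since $\cL$ is closed under $S\mapsto S^*$, we have $T=B^*$, the set $N$ is closed under negation, and $\ell\Rightarrow\ell'$ is equivalent to $\neg\ell'\Rightarrow\neg\ell$.

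\begin{lemma}\label{lem:order}
A vector $y\in\mathbb{R}^H$ belongs to $\bQ$ if and only if
\begin{equation}\label{eq:order}
p(\ell)=1\ \ (\ell\in B),\qquad 0\le p(\ell)\le1\ \ (\ell\in N),\qquad p(\ell)\le p(\ell')\ \ (\ell\Rightarrow\ell').
\end{equation}
Moreover, $\bQ$ is a convex hull of half-integral points.
\end{lemma}
\begin{proof}
Necessity follows from Lemma~\ref{lem:level}(b). If \eqref{eq:order} holds, then $p=0$ outside $T=B^*$, and every level set $S_t=\langle Y_t,Z_t\rangle$ with $0\le t<1$ belongs to $\cL$. Here $Y_t=\{h\mid y(h)>t\}$ and $Z_t=\{h\mid y(h)\ge1-t\}$. So $y=\int_0^1\frac12(\chi_{Y_t}+\chi_{Z_t})\,dt$, which is a convex combination of points of $\bQ$ by Lemma~\ref{lem:valid}.
\end{proof}

We next relate the implications $\Rightarrow$ to steps. Fix $y\in\bQ$, and define a directed graph $D$ on $L$ as follows. For each step $(v,e,f,C,X)$ with $f=vw$ and each sign $\varepsilon$, there is an arc from $((v,e),\varepsilon)$ to $((w,f),-\varepsilon)$ whose length is that of the step. Let $\dist$ denote the distance in $D$. Negation preserves arcs and lengths. Every arc changes the sign, so the steps of a directed walk from $\ell$ to $\neg\ell$ form an odd dangerous walk. By Lemma~\ref{lem:cut},
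\begin{equation}\label{eq:dist}
\dist(\ell,\neg\ell)\ge1\quad\text{for all }\ell\in L,\text{ if }y\in\bP.
\end{equation}

\begin{lemma}\label{lem:arc}
Let $S\in\cL_\gamma$ and $\ell\in T_\gamma\setminus S$. Then $F_\gamma(S+\ell)=S+\pi_S(\ell)$ for a literal $\pi_S(\ell)\notin S$, and
\[
\dist(\pi_S(\ell),\ell)\le p(\pi_S(\ell))-p(\ell).
\]
\end{lemma}
\begin{proof}
The first assertion follows from \eqref{eq:mono} and Lemma~\ref{lem:lattice}. Write $S=\langle Y,Z\rangle$ and $\ell=((w,f),\varepsilon)$ with $f=vw$. If $\varepsilon=+$, then adding $\ell$ changes $A_v(Y)$ from a set $X+f$ to $X$. If $\varepsilon=-$, then it changes $A_v(Z)$ from a set $X$ to $X+f$. In both cases $f\notin X$, and no other available set changes. Since the value of $F_\gamma$ changes, $R_{C_v}(X+f)\setminus R_{C_v}(X)$ is a single edge $e$, and $\pi_S(\ell)=((v,e),-\varepsilon)$. So the step $(v,e,f,C_v,X)$ gives an arc from $\pi_S(\ell)$ to $\ell$.

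Its length is $\sigma_v(C_v,X)+\sigma_v(C_v,X+f)$. By Lemma~\ref{lem:level}(a), the term that belongs to $S$ is at most $p(F_\gamma(S))-p(S)=0$. The term that belongs to $S+\ell$ is at most $p(F_\gamma(S+\ell))-p(S+\ell)=p(\pi_S(\ell))-p(\ell)$.
\end{proof}

\begin{lemma}\label{lem:metric}
If $\ell\Rightarrow\ell'$, then both $\dist(\ell',\ell)$ and $\dist(\ell,\ell')$ are at most $p(\ell')-p(\ell)$.
\end{lemma}
\begin{proof}
For a profile $\gamma$, define the preorder $\Rightarrow_\gamma$ on $N_\gamma=T_\gamma\setminus B_\gamma$ from $\cL_\gamma$ in the same way as $\Rightarrow$ was defined from $\cL$. The members of $\cL_\gamma$ are the sets $B_\gamma\cup U$ with $U\subseteq N_\gamma$ closed under $\Rightarrow_\gamma$. For an equivalence class $K$ of $\Rightarrow_\gamma$, let $S(K)$ be obtained by deleting $K$ from the least member of $\cL_\gamma$ containing $K$. Then $S(K)$ and $S(K)\cup K$ belong to $\cL_\gamma$, and no member lies strictly between them. By Lemma~\ref{lem:level}(b), $p$ is constant on $K$.

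\begin{claim}\label{cl:class}
The map $\pi_{S(K)}$ permutes $K$ cyclically, and all distances within $K$ are zero.
\end{claim}
\begin{proof}
Put $S=S(K)$. By monotonicity, $\pi_S$ maps $K$ into $K$. Let $K_0\subseteq K$ be a cycle of this map. Then $F_\gamma(S\cup K_0)\supseteq S\cup K_0$, so $S\cup K_0\in\cL_\gamma$ by Lemma~\ref{lem:lattice}. Hence $K_0=K$. Lemma~\ref{lem:arc} gives $\dist(\pi_S(m),m)=0$ for every $m\in K$, and the claim follows.
\end{proof}

\begin{claim}\label{cl:single}
If $m\Rightarrow_\gamma m'$, then $\dist(m',m)\le p(m')-p(m)$.
\end{claim}
\begin{proof}
Let $K$ and $K'$ be the classes of $m$ and $m'$. By Claim~\ref{cl:class} and the triangle inequality, we may assume that $K\ne K'$ and that no class lies strictly between them. Then $S=S(K)\setminus K'$ belongs to $\cL_\gamma$, whereas $S\cup K$ does not. For $n\in K$, monotonicity gives
\[
S+\pi_S(n)\subseteq S(K)+\pi_{S(K)}(n).
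\]
So either $\pi_S(n)\in K'$ or $\pi_S(n)=\pi_{S(K)}(n)$. Suppose that the latter holds for all $n\in K$. Then Claim~\ref{cl:class} gives $F_\gamma(S\cup K)\supseteq S\cup K$, and hence $S\cup K\in\cL_\gamma$, a contradiction. Thus $\pi_S(n)\in K'$ for some $n\in K$. By Claim~\ref{cl:class} and Lemma~\ref{lem:arc},
\[
\dist(m',m)\le\dist(\pi_S(n),n)\le p(m')-p(m).\qedhere
\]
\end{proof}

Let $M$ consist of $\ell$ and all literals that can be reached from $\ell$ by a sequence of relations $\Rightarrow_\gamma$, where $\gamma$ may vary along the sequence. Every member of $\cL$ containing $\ell$ contains $M$, so $M\subseteq T$. For each $\gamma$, the set $B\cup M$ lies between $B_\gamma$ and $T_\gamma$, and its intersection with $N_\gamma$ is closed under $\Rightarrow_\gamma$. Hence $B\cup M\in\cL$. Since $\ell\Rightarrow\ell'$ and $\ell'\notin B$, we have $\ell'\in M$. Summing Claim~\ref{cl:single} along a sequence from $\ell$ to $\ell'$ gives $\dist(\ell',\ell)\le p(\ell')-p(\ell)$.

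Applying this bound to $\neg\ell'\Rightarrow\neg\ell$, we also get
\[
\dist(\ell,\ell')=\dist(\neg\ell,\neg\ell')\le p(\neg\ell)-p(\neg\ell')=p(\ell')-p(\ell).\qedhere
\]
\end{proof}

Let $I$ be the undirected graph on $N$ that has an edge of weight $p(\ell')-p(\ell)$ for each pair of distinct literals with $\ell\Rightarrow\ell'$. By Lemma~\ref{lem:metric} and \eqref{eq:dist}, every $y\in\bP$ has the following property:
\begin{equation}\label{eq:star}
\text{for each $\ell\in N$, every walk in $I$ from $\ell$ to $\neg\ell$ has weight at least $1$.}
\end{equation}

\begin{lemma}\label{lem:round}
Let $y\in\bQ$ satisfy \eqref{eq:star}, and let $\Phi_0$ be the smallest face of $\bQ$ containing $y$. Then $y$ lies in the affine hull of the integral points of $\Phi_0$.
\end{lemma}
\begin{proof}
Put $N_0=\{\ell\mid0<p(\ell)<1\}\subseteq N$. If $N_0=\emptyset$, then $y$ is integral, so assume that $N_0\neq\emptyset$. Let $\preceq$ be the smallest preorder on $N_0$ such that $\ell\Rightarrow\ell'$ implies $\ell\preceq\ell'$, and also implies $\ell'\preceq\ell$ when $p(\ell)=p(\ell')$. Then $\ell\preceq\ell'$ is equivalent to $\neg\ell'\preceq\neg\ell$. If $\ell\preceq\ell'$, then $I$ has a walk from $\ell$ to $\ell'$ of weight $p(\ell')-p(\ell)<1$. Thus \eqref{eq:star} gives
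\begin{equation}\label{eq:noneg}
\ell\not\preceq\neg\ell\qquad(\ell\in N_0).
\end{equation}
By Lemma~\ref{lem:order}, $\Phi_0$ consists of the points of $\bQ$ whose literal vector agrees with $p$ outside $N_0$ and is constant on each equivalence class of $\preceq$. So the difference of the literal vectors of any two points of $\Phi_0$ is a linear combination of the vectors $\chi_K-\chi_{\neg K}$, where $K$ ranges over these classes.

Call $U\subseteq N_0$ \emph{good} if it is upward closed for $\preceq$ and contains no pair $\ell,\neg\ell$. Suppose that a good set $U$ contains one literal of each such pair in $N_0$. Then the characteristic vector of $U\cup\{\ell\mid p(\ell)=1\}$ satisfies \eqref{eq:order}, and it is the literal vector of an integral point of $\Phi_0$. It therefore suffices to find, for each class $K$, two such sets of the form $U\cup K$ and $U\cup\neg K$ with $U$ disjoint from $K\cup\neg K$.

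Let $U_0$ be the set of literals that lie strictly above $K$ or strictly above $\neg K$. It is upward closed, and by \eqref{eq:noneg} it is disjoint from $K\cup\neg K$. Suppose that $m,\neg m\in U_0$. If both lie above $K$, then $K\preceq m\preceq\neg K$, contrary to \eqref{eq:noneg}; the same argument applies to $\neg K$. If $K\preceq m$ and $\neg K\preceq\neg m$, then $m\in K$, which is also impossible. So $U_0$ is good.

Let $U\supseteq U_0$ be maximal among the good sets disjoint from $K\cup\neg K$. Suppose that some $\ell\in N_0\setminus(K\cup\neg K)$ has $\ell,\neg\ell\notin U$. Add to $U$ all literals $m$ with $\ell\preceq m$. No two of these are complementary, by \eqref{eq:noneg}. None has $\neg m\in U$, because $\neg m\preceq\neg\ell$ and $\neg\ell\notin U$. None lies in $K\cup\neg K$, because that would give $\neg\ell\in U_0$. This contradicts maximality. Hence $U\cup K$ and $U\cup\neg K$ are as required.
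\end{proof}

The next lemma adapts the description of Chv\'atal cuts for systems with two variables per inequality due to Gerards and Schrijver~\cite{GerS}. We include a proof.

\begin{lemma}\label{lem:chvatal}
If $y\in\bQ$ satisfies \eqref{eq:star}, then $y\in\bQ'$.
\end{lemma}
\begin{proof}
Let $H_N=\{h\mid(h,+)\in N\}$. The coordinates of $y$ outside $H_N$ are constant integers on $\bQ$. In view of this and \eqref{eq:edge}, it is enough to consider an integral vector $c$ supported on $H_N$, with maximum $\delta$ over $\bQ$, and to prove $c\cdot y\le\lfloor\delta\rfloor$. By Lemma~\ref{lem:order}, we may assume that $2\delta$ is an odd integer.

Let $\Omega$ be the set of $u\in[0,1]^N$ with $u(\ell)\le u(\ell')$ whenever $\ell\Rightarrow\ell'$, and put $\omega(h,\pm)=\pm c(h)$. The map $u\mapsto u^*$ given by $u^*(\ell)=1-u(\neg\ell)$ preserves $\Omega$ and the value of $\omega\cdot u$. By Lemma~\ref{lem:order}, its fixed points in $\Omega$ are the restrictions to $N$ of the literal vectors of the points of $\bQ$. Averaging $u$ and $u^*$ therefore shows that the maximum of $\omega\cdot u$ over $\Omega$ is $2\delta-c(H)$. The constraint matrix of $\Omega$ is totally unimodular, so there is an integral optimal dual solution. Substituting $u=p$, we obtain an identity in the variables $y(h)$, $h\in H_N$, of the form
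\begin{equation}\label{eq:dual}
2(\delta-c\cdot y)=s_1+\dots+s_r.
\end{equation}
Here each $s_j$ is $p(\ell)$, or $1-p(\ell)$, or $p(\ell')-p(\ell)$ with $\ell\Rightarrow\ell'$, and repetitions are allowed.

Introduce a dummy half-edge $o$ with $p(o,+)=0$ and $p(o,-)=1$. Then each $s_j$ has the form $p(h_j',\varepsilon_j')-p(h_j,\varepsilon_j)$. Form a multigraph on $H_N+o$ with an edge $h_jh_j'$, possibly a loop, for each $j$. Call this edge \emph{twisted} if $\varepsilon_j\ne\varepsilon_j'$. The coefficients on the left of \eqref{eq:dual} are even, so every vertex in $H_N$ has even degree, and hence so does $o$. The constant term is odd, so the number of twisted edges is odd. Thus some cycle has an odd number of twisted edges.

Negating both literals of $s_j$ does not change the absolute difference of their values. So, starting from either literal $\ell$ of any vertex on this cycle, we can follow the cycle through a sequence of literals that ends at $\neg\ell$, and in which the absolute differences of consecutive values are the numbers $s_j$ of the cycle. If the cycle avoids $o$, this sequence is a walk in $I$, and these numbers sum to at least $1$ by \eqref{eq:star}. If it contains $o$, start at $(o,+)$; the sum is then at least $p(o,-)-p(o,+)=1$. All the $s_j$ are non-negative at $y$, so \eqref{eq:dual} gives $c\cdot y\le\delta-1/2=\lfloor\delta\rfloor$.
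\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every point of $\bP$ satisfies \eqref{eq:star}. Together with Lemmas~\ref{lem:chvatal} and \ref{lem:cut}, this gives
\begin{equation}\label{eq:three}
\bP=\{y\in\bQ\mid y\text{ satisfies \eqref{eq:star}}\}=\bQ',
\end{equation}
which proves (iii). In particular, all integral points of $\bQ$ lie in $\bP$. If $y\in\Phi\cap\bP$ for a face $\Phi$, then the smallest face containing $y$ is contained in $\Phi$, so Lemma~\ref{lem:round} proves (ii).

By Lemmas~\ref{lem:valid} and \ref{lem:level}(b), $\chi_Y\in\bQ$ exactly when $(Y,Y)$ is consistent. So Lemma~\ref{lem:super} gives the second assertion of (i). The first assertion follows from it and from (ii) with $\Phi=\bQ$.
\end{proof}

\section{Polynomial-Time Solvability}

The sets $\cC_v$ may be very large. We access them through an oracle that, given $v$ and $X\subseteq E(v)$, returns
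\[
\bigcap_{C\in\cC_v}C(X)\qquad\text{and}\qquad\bigcup_{C\in\cC_v}C(X).
\]
In Example~\ref{ex:matroid}, this oracle can be implemented in polynomial time with a matroid independence oracle. Indeed, $e\in X$ is chosen by some function exactly when it is not spanned by $\{f\in X\mid f\succ_v e\}$. It is chosen by all functions exactly when it is not spanned by $\{f\in X-e\mid e\not\succ_v f\}$.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:main}, with $O(|E|^2)$ calls to the above oracle and polynomial additional time, one can solve the separation problem for $\bP$, and one can find a super-stable matching or decide that none exists.
\end{theorem}
\begin{proof}
Put $F(S)=\bigcup_\gamma F_\gamma(S)$. For $S=\langle Y,Z\rangle$, we have $((v,e),+)\in F(S)$ exactly when $e\in R_C(A_v(Z))$ for some $C\in\cC_v$. We have $((v,e),-)\in F(S)$ exactly when $e\notin R_C(A_v(Y))$ for some $C\in\cC_v$. Thus $2|V|$ oracle calls determine $F(S)$. The same calls determine whether $S\in\cL$.

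For $U\subseteq L$, let $\cl(U)$ be the least set $S\supseteq U$ with $F(S)\subseteq S$. As $F$ is monotone, we can compute it by starting from $S=U$ and adding literals of $F(S)\setminus S$ one at a time. Each addition changes one available set, so $O(|E|)$ calls suffice.

Suppose that $\cL\neq\emptyset$ and $U\subseteq T$. Every member of $\cL$ that contains $U$ contains $\cl(U)$, so $\cl(U)\subseteq T\subseteq T_\gamma$ for every $\gamma$. Also $F_\gamma(\cl(U))\subseteq\cl(U)$, which implies $B_\gamma\subseteq\cl(U)$. By Lemma~\ref{lem:lattice}, $\cl(U)$ is therefore the least member of $\cL$ containing $U$.

We first test whether $\cl(\emptyset)\in\cL$. If not, then $\cL$, $\bQ$ and $\bP$ are empty. Otherwise $B=\cl(\emptyset)$ and $T=B^*$, and the sets $\cl(\{\ell\})$ for $\ell\in N$ determine $\Rightarrow$. This uses $O(|E|^2)$ calls in total, and no further calls are needed.

To separate a rational point, check \eqref{eq:edge} and \eqref{eq:order}. If they hold, then the weights in $I$ are non-negative, and \eqref{eq:star} can be checked by shortest path computations. The weight of a fixed walk is an affine function of $y$. So, by \eqref{eq:three}, either the point lies in $\bP$, or a walk of weight less than $1$ from some $\ell$ to $\neg\ell$ gives a violated inequality that is valid for $\bP$.

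Finally, the integral solutions of \eqref{eq:order} are the satisfying assignments of a 2-satisfiability instance. Solving this instance either yields a super-stable matching or shows that there is none.
\end{proof}

\section{One-to-One Matchings}

In this section, each vertex $v$ has a strict partial order $\succ_v$ on $E(v)$. The set $\cC_v$ consists of the functions that pick the first edge of a non-empty set in some linear extension of $\succ_v$. We show that $y$ can then be eliminated. Put
\[
E[\succ_v e]=\{f\in E(v)\mid f\succ_v e\},\qquad
J_v(e,f)=E[\succ_v e]\cup E[\succ_v f]\cup\{f\}.
\]
Let $\bQ_1$ be the set of non-negative $x\in\mathbb{R}^E$ with
\begin{equation}\label{eq:q1}
x(E(v))\le1\quad(v\in V),\qquad
x(e)+x(E[\succ_v e])+x(E[\succ_w e])\ge1\quad(e=vw\in E).
\end{equation}
For each $v$, fix a transitive relation $\succsim_v$ on $E(v)$ such that $f\succsim_v e$ whenever $e\not\succ_v f$. The relation that holds for all pairs is always a valid choice. For a preference list with ties, we take the given weak order. Let $\mathcal{W}$ be the set of odd reduced closed walks with $e_{i+1}\succsim_{v_i}e_i$ for all $i$. Let $\bP_1$ be the set of $x\in\bQ_1$ that satisfy
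\begin{equation}\label{eq:p1}
\sum_{i\in[k]}x(J_{v_i}(e_i,e_{i+1}))\ge\left\lceil\frac{k}{2}\right\rceil
\end{equation}
for every walk in $\mathcal{W}$.

\begin{theorem}\label{thm:one}
For one-to-one matchings with partial orders, $\bQ_1$ and $\bP_1$ are the projections of $\bQ$ and $\bP$ onto $\mathbb{R}^E$. Statements \textup{(i)--(iii)} of Theorem~\ref{thm:main} hold with $\bQ_1$ and $\bP_1$ in place of $\bQ$ and $\bP$.
\end{theorem}
\begin{proof}
Let $(x,y)\in\bQ$. Taking $X=E(v)$ in \eqref{eq:sigma} gives $x(E(v))\le1$. In \eqref{eq:tau}, take $X=E(v)\setminus E[\succ_v e]$ and a linear extension in which $e$ is the first edge of $X$. This gives $y(v,e)\le x(E[\succ_v e])$, so \eqref{eq:edge} implies $x\in\bQ_1$.

Conversely, let $x\in\bQ_1$. For each edge $e=vw$, designate one end $v$ as \emph{first} and the other end $w$ as \emph{second}, and set
\begin{equation}\label{eq:lift}
y(v,e)=x(E[\succ_v e]),\qquad y(w,e)=1-x(e)-x(E[\succ_v e]).
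\end{equation}
By \eqref{eq:q1}, $0\le y(u,e)\le x(E[\succ_u e])$ at both ends $u$. If $C\in\cC_u$ and $C(X)=\{e\}$, then $X$ avoids $E[\succ_u e]$, and hence $y(u,e)\le x(E(u)\setminus X)\le1-x(X)$. The constraints for $X=\emptyset$ are trivial. Thus $(x,y)\in\bQ$, and $\bQ_1$ is the projection of $\bQ$.

For any closed walk, the sum of the $i$th and $(i+1)$st terms in \eqref{eq:p1} is at least
\[
x(e_{i+1})+x(E[\succ_{v_i}e_{i+1}])+x(E[\succ_{v_{i+1}}e_{i+1}])\ge1.
\]
So \eqref{eq:p1} is a Chv\'atal cut of $\bQ_1$ for every closed walk. Every Chv\'atal cut of $\bQ_1$ is also one of $\bQ$. By Theorem~\ref{thm:main}(iii), the projection of $\bP$ is therefore contained in the Chv\'atal closure of $\bQ_1$, which is contained in $\bP_1$.

To close this chain of inclusions, let $x\in\bP_1$ and define $y$ by \eqref{eq:lift}. We verify \eqref{eq:odd}. Call a position $i$ of a closed walk \emph{bad} if $e_i=e_{i+1}$ and $v_i$ is the second end of this edge. Put
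\[
t_i=\begin{cases}
1-x(E[\succ_{v_{i-1}}e_i])&\text{if $i$ is bad},\\
x(J_{v_i}(e_i,e_{i+1}))&\text{otherwise}.
\end{cases}
\]
By \eqref{eq:q1}, we always have $t_i\le x(J_{v_i}(e_i,e_{i+1}))$.

\begin{claim}\label{cl:term}
Every odd reduced dangerous walk has its underlying closed walk in $\mathcal{W}$, and its $i$th term in \eqref{eq:odd} is at least $t_i$.
\end{claim}
\begin{proof}
Let $(v,e,f,C,X)$ be its $i$th step. If $e\ne f$, then $C(X)=\{e\}$ and $C(X+f)=\{f\}$. So $e\not\succ_v f$, and $X$ avoids $J_v(e,f)$. The term equals $1-x(X)\ge x(J_v(e,f))=t_i$. If $e=f$, then again $e\not\succ_v f$. By \eqref{eq:diff}, the term equals $\sigma_v(C,X+e)+x(e)+y(v,e)$, which is at least $x(e)+y(v,e)$. By \eqref{eq:lift}, the last quantity is $t_i$, whichever end of $e$ the vertex $v$ is.
\end{proof}

\begin{claim}\label{cl:short}
Every walk in $\mathcal{W}$ satisfies $\sum_{i\in[k]}t_i\ge(k+1)/2$.
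\end{claim}
\begin{proof}
We use induction on $k$. If no position is bad, this is \eqref{eq:p1}. Let $i$ be bad, and put $e=e_i=e_{i+1}$ and $v=v_{i-1}=v_{i+1}$. Since $G$ has no loops, $k\ge5$. Since $v$ is the first end of $e$, the positions $i-1$ and $i+1$ are not bad. The sets $J_v(e_{i-1},e)$ and $J_v(e,e_{i+2})$ both contain $E[\succ_v e]$, and their union contains $J_v(e_{i-1},e_{i+2})$. Hence
\[
t_{i-1}+t_i+t_{i+1}\ge1+x(J_v(e_{i-1},e_{i+2})).
\]
Delete the two traversals $e_i,e_{i+1}$ from the walk. By the transitivity of $\succsim_v$, the result is a walk in $\mathcal{W}$ with $k-2$ edges. In it, the three terms above are replaced by one term that is at most $x(J_v(e_{i-1},e_{i+2}))$, and the other terms are unchanged. The induction hypothesis now gives the claim.
\end{proof}

The two claims show that $(x,y)\in\bP$. Thus $\bP_1$ is both the projection of $\bP$ and the Chv\'atal closure of $\bQ_1$. Statements (i) and (ii) pass to the projection, because \eqref{eq:lift} lifts integral points to integral points, and the inverse image in $\bQ$ of a face of $\bQ_1$ is a face.
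\end{proof}

Finally, consider the setting of \cite{K}, where $G$ is a complete graph on an even number of vertices and the preferences are weak orders. Two unmatched vertices would block, so every super-stable matching is perfect. By (ii), the equations $x(E(v))=1$ therefore hold on $\bP_1$. If $f\succsim_v e$, then the complement of $J_v(e,f)$ in $E(v)$ is $\{g\mid e\succsim_v g\}-f$. So \eqref{eq:p1} becomes
\[
\sum_{i\in[k]}x\bigl(\{g\in E(v_i)\mid e_i\succsim_{v_i}g\}-e_{i+1}\bigr)\le\lfloor k/2\rfloor,
\]
which is inequality (3) of \cite{K}. That paper imposes it on all closed walks with $e_{i+1}\succsim_{v_i}e_i$ that use each edge at most $4|E|$ times. These include the walks in $\mathcal{W}$, which use each edge at most twice. The inequalities for the other walks are Chv\'atal cuts of $\bQ_1$, so they hold on $\bP_1$. Hence the polytope of \cite{K} equals $\bP_1$, and \cite[Theorem~1]{K} is a special case of statement (i) of Theorem~\ref{thm:one}.

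\end{document}
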